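# Certifying Federated Learning against All Attacks: Near-Optimal Propagation Error under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The propagation error of a backdoor defense is the distance between the model trained under attack and a model trained by the benign clients alone. We ask how small a radius any Federated Learning (FL) protocol can certify for this distance. The benign model must be accurate, and the certificate must hold, for the realized random seed, against all coalitions of at most $m\le n/3$ of the $n$ clients at once. We consider smooth losses in dimension $d$ that satisfy the Polyak–Łojasiewicz (PL) condition with condition number $Q$, and whose gradients differ across clients by at most $\zeta$. Put $\delta=\zeta m/n$. For convex losses, a radius of about $\delta$ can be certified. Without convexity, we prove that the optimal radius is
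$$\min\{\delta\sqrt d,\ \delta^{\Theta(1/Q)}\},$$
up to a factor $d^{\gamma}\,\mathrm{poly}(Q,\log(1/\delta))$, for every $\gamma>0$ and all $Q,d$ above a constant depending on $\gamma$. The lower bound covers all randomized protocols. The first branch is attained by an exponential-time rule that inspects exact client gradients along random directions. Inspection is necessary: for a server that relies only on the error bound of an optimal robust filter, $\sqrt d$ is replaced by $d$.

## 1. Introduction

A backdoored model performs well on its main task, so a convergence guarantee does not show that a defense has worked. Panda et al. [2] proposed to certify instead that the final model is close to a clean one. Xu, Zhang and Hu [1] adopt this criterion for AlignIns, a defense that inspects the directions of client updates. They bound the squared error of one aggregation step by a coefficient $\kappa$ and then propagate it through training. With unit global learning rate, their bound grows exponentially in the number of rounds, as does that of [2].

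This leaves two questions. Can a better protocol, perhaps a randomized one, avoid the blow-up? And does inspecting individual updates give anything beyond a small $\kappa$?

We answer both for smooth PL losses. Every stationary point of such a loss is a global minimizer and gradient descent converges linearly, so bad local minima play no role in the answer. Our certificates hold for the realized seed against all coalitions simultaneously (Definition 1). With $\delta=\zeta m/n$, our contributions are as follows.

- **A lower bound for every protocol.** Once $Q$ and $d$ exceed a constant depending on $\gamma$, no protocol certifies a radius below $c\min\{\delta d^{1/2-\gamma},\delta^{C/Q}\}$. The server may use client identities, shared randomness, and unlimited rounds and computation. The malicious clients only need to train on their own data.
- **A nearly matching defense.** With exact gradients, RoundIns has propagation error exactly zero with high probability, even against attackers who know the seed. Its excess loss is $\delta^2d\cdot\mathrm{poly}(Q,\log(1/\delta))$. It works with anonymous updates, but it is not computationally efficient.
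- **A separation between inspection and $\kappa$-robustness.** The best filters have $\sqrt\kappa=\Theta(\delta)$. For protocols that use only this guarantee, the optimal radius is $\min\{\delta d,\delta^{\Theta(1/Q)}\}$, with the same slack and conditions. The two-step analysis of [1, 2] can therefore lose nearly a factor $\sqrt d$, whatever optimizer follows the filter.

## 2. Background and Related Works

**Federated learning.** Client $i$ holds a loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. For $\mathcal B\subseteq[n]$, let $\mathcal L_{\mathcal B}$ be the average of the losses in $\mathcal B$. FedAvg with one full local step is gradient descent on this average.

**Certified defenses.** Robust aggregation controls the error of a single round [5, 6]. SparseFed [2] and AlignIns [1] propagate such bounds through a particular algorithm. CRFL [3] certifies predictions by clipping and smoothing, and [4] does so with ensembles. We optimize over all protocols that output one model.

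**Stability and reproducibility.** Sensitivity to gradient errors is studied for convex losses in [7, 8]. Hardt et al. [9] analyze the stability of SGD, including on non-convex losses. The uniform stability bound of [10] under PL assumes that the minimizers selected on neighboring datasets are related by projection. Examples in which a particular selection is unstable appear in [11]. Our lower bound applies to every selection, including randomized ones. Unlike the PL lower bound of [12], it does not count queries.

**Randomized rounding.** Rounding with shared randomness is a standard tool for replicability [13, 14]. Random partitions of Euclidean space cost a factor $\sqrt d$ to keep a given pair together and a factor $d$ to keep a whole ball together; see [15]. Our results show that inspection protects against all attacks at nearly the price of protecting one pair.

**Borrowed ideas.** RoundIns uses Poisson correlated sampling [16] and a test related to distance to instability [17]. Its analysis uses a bound of Wills-functional type [18]. The lower bounds use sequential chains in the spirit of [19], an inequality of Katz and Tao [20], and the ball-growing and volume arguments familiar from padded partitions [15]. The hidden-mean prior comes from fingerprinting arguments [21]. We smooth by Lasry–Lions convolution [22], which preserves differential inequalities as in Bernard's work on Hamilton–Jacobi subsolutions [23]. The main new ingredient is the family of PL losses in Proposition 1.

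## 3. Our Solution: RoundIns

**Shared rounding.** Let $\rho_x$ be the density of $N(x,\sigma^2I_d)$, and let $\{(y_k,t_k)\}$ be a unit-intensity Poisson process on $\mathbb R^d\times(0,\infty)$. Define $\mathcal R(x)$ as the candidate $y_k$ that minimizes $t_k/\rho_x(y_k)$. If there is no unique minimizer, put $\mathcal R(x)=x$. For fixed $x$, the law of $\mathcal R(x)$ is $N(x,\sigma^2I_d)$ [16]. Each round uses an independent copy $\mathcal R_t$.

**Inspection.** Call a set $\mathcal S$ of at least $n-m$ submitted gradients *unanimous* if $\mathcal R_t$ takes a single value on the means of all subsets of $\mathcal S$ of size at least $n-2m$. Two unanimous sets share such a subset, so their values agree.

> **Algorithm 1: RoundIns.** Start from $\theta^0=0$. For $t=0,\dots,T-1$:
> 1. Collect the $n$ submitted gradients at $\theta^t$.
> 2. Let $\widetilde\Delta$ be the value of a unanimous set, or $0$ if none exists.
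> 3. Set $\theta^{t+1}=\theta^t-\widetilde\Delta$.

This is a test of direction alignment. A candidate $y$ beats $y'$ exactly when the inner product of the subset mean with $y-y'$ exceeds a threshold. Unanimity requires $y$ to keep winning after the updates most aligned with $y-y'$ are discarded.

## 4. Robustness and Propagation Error Analysis

Throughout, $1\le m\le n/3$, $0<\zeta\le1$, $Q\ge2$ and $\delta=\zeta m/n$. A *benign set* is any $\mathcal B\subseteq[n]$ with $|\mathcal B|\ge n-m$. We normalize the smoothness constant and the initial excess loss to one.

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_i$ is $1$-Lipschitz.

**Assumption 2 (PL condition).** For every benign set, $\mathcal L_{\mathcal B}(0)-\min\mathcal L_{\mathcal B}\le1$, and for all $\theta$,
$$\|\nabla\mathcal L_{\mathcal B}(\theta)\|^2\ge\frac2Q\big(\mathcal L_{\mathcal B}(\theta)-\min\mathcal L_{\mathcal B}\big).$$

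**Assumption 3 (Bounded heterogeneity).** $\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_j(\theta)\|\le\zeta$ for all $i,j,\theta$.

With exact gradients, these imply the assumptions of [1], so our lower bounds also apply in that setting. The attack and defense models are specified in Appendix A.

**Definition 1 (Certified radius).** A *reference rule* produces a model $\theta^*_{\mathcal B}$ from the seed, the set $\mathcal B$ and the losses in $\mathcal B$ alone. A protocol with output $\theta$ *certifies radius $r$ with confidence $p$* if some reference rule has the following property. For all losses satisfying Assumptions 1–3, with probability at least $p$ over the seed,
$$\mathcal L_{\mathcal B}(\theta^*_{\mathcal B})-\min\mathcal L_{\mathcal B}\le r^2\qquad\text{and}\qquad\|\theta-\theta^*_{\mathcal B}\|\le r$$
hold simultaneously for all benign sets $\mathcal B$ and all behaviors of the other clients. Let $r^*$ be the infimum of the radii that can be certified with confidence $1/2$.

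The first inequality excludes protocols that refuse to train. The reference in [1] is FedAvg on the benign clients. Here the defender may choose any reference rule.

### 4.1. Propagation Error of RoundIns

**Theorem 1 (Upper bounds).** Let Assumptions 1–3 hold, and let benign clients send exact gradients.

(a) For $0<\beta\le1/2$, RoundIns with $T=\lceil2Q\ln(1/\delta)\rceil$ and $\sigma=120\,T\delta\sqrt{\ln(n/m)}/\beta$ certifies the radius
$$O\big(\beta^{-3/2}Q^2\ln^{3/2}(1/\delta)\cdot\delta\sqrt d\big)$$
with confidence $1-\beta$. On the certified event, $\theta=\theta^*_{\mathcal B}$ under every attack.

(b) A deterministic protocol certifies the radius $3\delta^{1/(2Q)}$. If the losses are also convex, a deterministic protocol certifies $O(Q\delta\ln(1/\delta))$.

*Proof.* See Appendix C. Part (b) is the standard propagation argument, included for comparison. ∎

### 4.2. A Limit for Every Defense

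**Theorem 2 (Lower bound).** For every $\gamma\in(0,1)$ there is a constant $C$ such that, whenever $Q,d\ge C$,
$$r^*\ge C^{-1}\min\{\delta\,d^{1/2-\gamma},\ \delta^{C/Q}\}.$$
This holds even if malicious clients follow the protocol on their own losses.

*Proof.* See Appendices D and E. ∎

**Remark 1.** Certifying a sufficiently small constant radius requires $\delta\le e^{-Q/C}$ or $\delta\le d^{-1/2+\gamma}$. FedAvg reaches constant accuracy in $O(Q)$ rounds. An amplification exponential in this number of rounds is therefore unavoidable in any dimension-free certificate.

The bound in [1, Lemma 2] depends on the global learning rates only through $\sum_t(\alpha^t)^2$, which suggests that small rates avoid the problem. However, its induction uses $2+3\mu^2\alpha^2\le(2+3\mu^2)^{\alpha^2}$, where $\mu$ is the smoothness constant. This inequality fails for $0<\alpha<1$.

**Remark 2.** The proof uses at most $2n/m$ coalitions. By a union bound, it also excludes a guarantee for each fixed coalition with failure probability at most $m/(4n)$. It does not cover per-coalition guarantees with much larger failure probability. In that setting, a server can listen to a few secretly sampled clients and usually miss the attackers.

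### 4.3. The Limit of $\kappa$-Robust Filtering

A filter is $\kappa$-robust if its output is within $\sqrt\kappa$ of the benign mean [1]. Under Assumption 3, the value $\sqrt\kappa=3\delta$ is attainable (Appendix C). No filter beats $\delta/2$: if $m$ inputs equal a vector of norm $\zeta$ and the others are zero, two possible benign means are at least $\delta$ apart.

**Definition 2 (Filter-only protocols).** A *filter-only* protocol accesses a loss $\mathcal L$ satisfying Assumptions 1–2 through an oracle. The oracle answers each query $\theta$ with an arbitrary vector within $\sqrt\kappa$ of $\nabla\mathcal L(\theta)$. Define $r^*_\kappa$ as in Definition 1, with a reference depending on the seed and $\mathcal L$, and a certificate holding simultaneously for all oracle behaviors.

**Theorem 3 (Filter-only radius).** Let $\sqrt\kappa=\delta\in(0,1/3]$. For every $\gamma\in(0,1)$ there is a constant $C$ such that, whenever $Q,d\ge C$,
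$$C^{-1}\min\{\delta\,d^{1-\gamma},\ \delta^{C/Q}\}\ \le\ r^*_\kappa\ \le\ C\min\{Q^2\ln(1/\delta)\,\delta d,\ \delta^{1/(2Q)}\}.$$

*Proof.* See Appendix F. ∎

**Remark 3.** Fix a large $Q$ and take $\delta=d^{-2}$. RoundIns certifies $\widetilde O(d^{-3/2})$, while every filter-only protocol needs $\Omega(d^{-1-\gamma})$.

Both lower bounds come from one construction. Each block of parameters must store a Lipschitz hash of the preceding blocks, and a hash magnifies small differences. Such a chain would normally create spurious stationary points. We remove them with a clock coordinate: advancing the clock discounts old violations and releases the blocks for repair one at a time. A random walk over datasets then shows that no seed allows a stable choice among the accurate models.

## 5. Conclusion

For smooth PL losses, we have determined the best radius that can be certified against all attacks, up to the stated slack. Non-convexity costs nearly $\sqrt d$ at a large constant condition number, until the bound saturates at $\delta^{\Theta(1/Q)}$. Summarizing a defense by $\kappa$ can cost nearly another $\sqrt d$. The lower bounds concern worst-case losses and distance in parameter space. They do not show that a prescribed trigger can be planted in a given network. Whether the radius of RoundIns is attainable in polynomial time remains open.

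---

# Supplementary Material

## A. Attack and Defense Models

**Attacker.** The attacker knows the protocol, the losses and the seed. It chooses at most $m$ clients and controls all their messages.

**Defender.** The server knows $n,m,\zeta,Q,d$. It may exchange arbitrary messages with identified clients for any number of rounds, and it outputs one point of $\mathbb R^d$. The seed contains all randomness of the server and of the clients that follow the protocol. Outputs, reference rules and certificate events are assumed to be measurable.

## B. Proof Preliminaries

### B.1. Useful Inequalities

We use these standard results.

- **Johnson–Lindenstrauss.** Any $M\ge2$ points of a Hilbert space can be mapped into $\mathbb R^{O(\ln M)}$ so that every distance is multiplied by a factor in $[1,\sqrt2]$.
- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
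- **Brunn–Minkowski.** For nonempty bounded open $X,Y\subset\mathbb R^q$, $\mathrm{vol}(X+Y)^{1/q}\ge\mathrm{vol}(X)^{1/q}+\mathrm{vol}(Y)^{1/q}$.
- **Gaussian bounds.** Let $Z\sim N(0,I_q)$. If $f$ is $a$-Lipschitz, then $\mathbb Ee^{f(Z)}\le e^{\mathbb Ef(Z)+a^2/2}$. Also $\Pr(\|Z\|>1.1\sqrt q)\le e^{-q/200}$ and $\Pr(\|Z\|\le\sqrt q/10)\le e^{-q}$.

**Lemma 1 (after [20]).** Let $\nu$ be a probability measure on a Euclidean space and $X_0\sim\nu$. At each of $N$ steps, resample a prescribed set of coordinates from its conditional law given the others. If $\nu(\Omega)=\alpha>0$, then $\Pr(X_0,\dots,X_N\in\Omega)\ge\alpha^{N+1}$.

*Proof.* Let $a_t(x)$ be the conditional probability of $\Omega$ given the coordinates of $x$ kept at step $t$. Run the same chain with $\nu(\cdot\mid\Omega)$ in place of $\nu$, and write $\mathbb E'$ for its expectation. This chain is stationary. Its density relative to the original chain is
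$$\mathbf 1\{X_0,\dots,X_N\in\Omega\}\Big/\Big(\alpha\prod_ta_t(X_{t-1})\Big).$$
Hence the required probability is at least $\alpha\,\mathbb E'\prod_ta_t\ge\alpha\exp(\sum_t\mathbb E'\ln a_t)$. Finally, $\mathbb E'(1/a_t)=\alpha^{-1}\mathbb E[\mathbf 1_\Omega/a_t]\le1/\alpha$, so Jensen's inequality gives $\mathbb E'\ln a_t\ge\ln\alpha$. ∎

### B.2. Semiconcave Functions

A function $f$ is *$C$-semiconcave* if $f-\frac C2\|\cdot\|^2$ is concave. This property is local and passes to finite-valued infima. At every $w$, such a function has a *supergradient* $p$, meaning that
$$f(w+v)\le f(w)+\langle p,v\rangle+\tfrac C2\|v\|^2\quad\text{for all }v.$$
Any $p$ satisfying this with remainder $o(\|v\|)$ is a supergradient. We need three further facts.

**(S1)** Every supergradient satisfies $\langle p,e\rangle\ge D_ef(w):=\liminf_{t\downarrow0}(f(w+te)-f(w))/t$.

**(S2)** If $f\ge0$, taking $v=-p/C$ gives $\|p\|^2\le2Cf(w)$. So if $0\le f\le F$, then $f$ is $\sqrt{2CF}$-Lipschitz.

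**(S3)** If $0\le f\le F$ and $\alpha(t)\in[0,1]$ is smooth, then $\alpha(t)f(w)$ is jointly semiconcave with constant $C+\sup|\alpha'|\sqrt{2CF}+F\sup|\alpha''|$. Indeed, with $\alpha_\pm=\alpha(t\pm s)$ and $f_\pm=f(w\pm v)$, its second difference is
$$\alpha(f_++f_--2f)+(\alpha_+-\alpha)(f_+-f_-)+(\alpha_++\alpha_--2\alpha)f_-.$$

**Lemma 2 (after [22]).** Let $f$ be $C$-semiconcave and put $\tilde f(w)=\max_{w'}\{f(w')-C\|w-w'\|^2\}$. Then $\nabla\tilde f$ exists and is $2C$-Lipschitz. If $w'$ is the maximizer, then $f(w)\le\tilde f(w)\le f(w')$, and $\nabla\tilde f(w)$ is a supergradient of $f$ at $w'$.

*Proof.* The maximum is attained by strong concavity. The function $\tilde f+C\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The function $\tilde f-C\|\cdot\|^2$ is concave, because it is the maximum over $w'$ of the jointly concave expression
$$f(w')-\tfrac C2\|w'\|^2-\tfrac C2\|2w-w'\|^2.$$
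These two facts give the smoothness. The gradient is $2C(w'-w)$, and maximality of $w'$ makes it a supergradient of $f$ there. The two inequalities follow from the definition. ∎

## C. Proof of Theorem 1

**Lemma 3.** Let $D\subset\mathbb R^d$ be compact, $\bar x\in D$ and $V=(D-\bar x)/\sigma$. Put $a=\max_V\|v\|$ and $W=\mathbb E\max_V\langle Z,v\rangle$, where $Z\sim N(0,I_d)$. Then $\mathcal R$ is constant on $D$ with probability at least $1-2W-a^2$.

*Proof.* Let $\rho_+=\max_{x\in D}\rho_x$ and $\rho_-=\min_{x\in D}\rho_x$. A Poisson point $(y,t)$ is the unique winner for every $x\in D$ if no other point satisfies $t'/\rho_+(y')\le t/\rho_-(y)$. At most one point has this property. The probability that one exists therefore equals their expected number, which by the Mecke formula is
$$\iint\exp\Big(-\frac{t\int\rho_+}{\rho_-(y)}\Big)\,dt\,dy=\frac{\int\rho_-}{\int\rho_+}.$$
At $y=\bar x+\sigma Z$ we have $\rho_{\bar x+\sigma v}(y)/\rho_{\bar x}(y)=e^{\langle Z,v\rangle-\|v\|^2/2}$. The Gaussian bound gives $\int\rho_+\le e^{W+a^2/2}$. Jensen's inequality gives $\int\rho_-\ge e^{-W-a^2/2}$. ∎

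**Part (a).** The reference rule runs $\theta^{t+1}=\theta^t-\mathcal R_t(\nabla\mathcal L_{\mathcal B}(\theta^t))$ for $T$ rounds. Consider this trajectory for $\mathcal B=[n]$.

Condition on $\theta^t$. Let $g_i=\nabla\mathcal L_i(\theta^t)$, with mean $\bar g$. Let $D$ consist of the means over subsets $\mathcal S$ of size at least $n-2m$. Such a mean equals
$$\bar g-|\mathcal S|^{-1}\sum_{i\notin\mathcal S}(g_i-\bar g).$$
Since $|\mathcal S|\ge n/3$ and $\|g_i-\bar g\|\le\zeta$, Lemma 3 applies with $a\le6\delta/\sigma$.

For $b=\zeta\sqrt{2\ln(n/m)}$ we have $\mathbb E(|\langle Z,g_i-\bar g\rangle|-b)_+\le\zeta m/n$. At most $2m$ indices are omitted, so
$$W\le\frac3{n\sigma}(2mb+m\zeta)\le\frac{12\delta}{\sigma}\sqrt{\ln(n/m)}.$$
Thus $2W+a^2\le\beta/(2T)$. With probability at least $1-\beta/2$, every $\mathcal R_t$ is constant on its set $D$.

On this event, every benign set is unanimous at every point of the trajectory, with value $\mathcal R_t(\bar g)$. All unanimous sets agree. By induction, RoundIns under any attack and all reference runs follow this one trajectory.

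It remains to check accuracy. Let $\varepsilon_t=\mathcal L_{[n]}(\theta^t)-\min\mathcal L_{[n]}$. Smoothness and PL give
$$\mathbb E\varepsilon_{t+1}\le(1-1/Q)\mathbb E\varepsilon_t+\sigma^2d/2.$$
By Markov's inequality, $\varepsilon_T\le(2\delta^2+Q\sigma^2d)/\beta$ with probability at least $1-\beta/2$. Every benign set satisfies $\|\nabla\mathcal L_{\mathcal B}-\nabla\mathcal L_{[n]}\|\le\delta$, so
$$\mathcal L_{\mathcal B}(\theta^T)-\min\mathcal L_{\mathcal B}\le\tfrac Q2\|\nabla\mathcal L_{\mathcal B}(\theta^T)\|^2\le Q(2\varepsilon_T+\delta^2).$$
Substituting $\sigma$ and using $n/m\le1/\delta$ proves (a).

**Part (b).** Average any $n-m$ submitted gradients of diameter at most $\zeta$, as in minimum-diameter averaging [6]. This set meets $\mathcal B$, so its points are within $2\zeta$ of all benign gradients. The uniform distributions on the two sets have total variation distance at most $m/(n-m)$. The aggregation error is therefore at most $3\delta$.

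Take unit steps, and use $T$ steps of gradient descent on $\mathcal L_{\mathcal B}$ as the reference. Its excess loss is at most $e^{-T/Q}$. The distance between the runs satisfies $e_{t+1}\le2e_t+3\delta$, so $e_T\le3\delta2^T$. Choosing $T=\lfloor\ln(1/\delta)\rfloor$ gives the first claim.

For convex losses, the gradient step is nonexpansive, so $e_T\le3\delta T$. Choose $T=\lceil2Q\ln(1/\delta)\rceil$. ∎

## D. The Hard Losses

**Proposition 1.** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge2$ and $q\ge1$ be integers, and let $s\in(0,1]$, $Q\ge C$ and $d\ge CqN^\gamma$. There exist functions $f_u:\mathbb R^d\to[0,\infty)$ for $u\in\mathbb R^q$, a radius $r_0\ge C^{-1}sN^{-C/Q}$, and a Borel coloring of $\mathbb R^d$ with at most $CN^\gamma$ colors, such that:

1. Each $\nabla f_u$ is $1$-Lipschitz, $\min f_u=0$, $\|\nabla f_u\|^2\ge(2/Q)f_u$, and $f_u(0)=s^2\|u\|^2/2$.
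2. $\|\nabla f_u-\nabla f_{u'}\|\le s\|u-u'\|$ everywhere. An average of functions $f_{u_i}$ differs by a constant from $f_{\bar u}$, where $\bar u$ is the average of the $u_i$.
3. Suppose $\theta_0,\dots,\theta_{N'}$ have the same color, $N'\le N$, and consecutive points are within $4r_0$. If $f_{u_t}(\theta_t)\le r_0^2$ and $\|u_t\|\le1.4$ for every $t$, then $\|u_0-u_{N'}\|\le1/20$.

Fix $\eta=1/100$, $b_0=200\eta^{-2}+1$ and an integer $K\ge2$. Let $J$ be a multiple of $5$ with $J\ge J_0:=5b_0$. In the construction, $C$ and $c$ denote positive constants that depend only on $K$. The map $\Pi$ projects each block of coordinates onto its ball of radius $3$.

### D.1. Lipschitz Hashes

**Lemma 4.** There is an integer $A\ge2$ with $A=O(\ln K)$ such that the following holds. Consider a product of blocks of dimensions $d_1,\dots,d_k$, where $d_{i+1}\ge2d_i$. There is a map $\Phi$ from this product into the ball of radius $2$ in $\mathbb R^{Ad_k}$, with Lipschitz constant $\Lambda=400K$, such that
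$$\|\Phi(y)-\Phi(y')\|\le1\ \Longrightarrow\ \|\Pi y-\Pi y'\|\le\eta/K.\tag{1}$$

*Proof.* Put $\epsilon=\eta/K$. Cover the ball of block $i$ at radius $2^{i-k-1}\epsilon/100$. The product of these covers is an $(\epsilon/100)$-net of the range of $\Pi$. The logarithm of its size is at most
$$\sum_i2^{i-k}d_k\ln(1+1200\cdot2^{k-i}/\epsilon)=O(d_k\ln K).$$
The Gaussian kernel has a feature map $\Psi$ with
$$\|\Psi(y)-\Psi(y')\|^2=2-2e^{-4\|y-y'\|^2/\epsilon^2}.$$
Apply Johnson–Lindenstrauss to the image of the net. The resulting map is $(4/\epsilon)$-Lipschitz and its image has diameter at most $2$. It sends net points at distance at least $\epsilon/2$ to distance at least $1.12$.

Translate the image into the ball of radius $2$, extend by Kirszbraun, project onto that ball, and precompose with $\Pi$. If $\|\Pi y-\Pi y'\|>\epsilon$, passing to nearest net points gives $\|\Phi(y)-\Phi(y')\|\ge1.12-0.08>1$. ∎

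### D.2. One Module

A module has an input $v=(v_1,\dots,v_J)$, a clock $z\in\mathbb R$ and a state $x=(x_1,\dots,x_J)$. Dimensions grow by the factor $A$ along $v_1,\dots,v_J,x_1,\dots,x_J$. Put
$$\Gamma(x)=\tfrac12\sum_k(\|x_k\|-2)_+^2.$$
Its gradient is $1$-Lipschitz, and $\Gamma=\frac12\|\nabla\Gamma\|^2$. Call two $J$-tuples $y,y'$ *near* if $\|\Pi y_i-\Pi y_i'\|\le3\eta$ for all but at most $J/10$ indices.

**Lemma 5.** There is a function $S(v,z,x)$ with the following properties.

(a) $0\le S\le2J$, and $S$ is $C$-semiconcave. It is $C\sqrt J$-Lipschitz, and it is $C$-Lipschitz in each single block $v_i$.

(b) If $S>\eta J$ and $0\le\psi\le4$, there is a unit direction $e$, moving only $z$ or only one block of $x$, with $\psi D_eS+\langle\nabla\Gamma,e\rangle\ge c\psi$.

(c) The set $\{S\le2\eta J\}$ has a Borel coloring with at most $2^J$ colors and the following property. In a monochromatic sequence with at most $K^{J/5}$ steps, if consecutive states are near, then the first and last inputs are near.

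*Proof.* Write $x_{<k}=(v,x_1,\dots,x_{k-1})$, and let $\Phi_k$ be the map of Lemma 4 on this space. For a vector $y$ in that space, $y[v_i]$ and $y[x_i]$ denote its blocks. Put $R_j=x_j-\Phi_j(x_{<j})$.

**Records.** For $j\in[J]$, a *$j$-record* consists of a set $I\subseteq[J]\setminus\{j\}$ and vectors $y^k$ in the domain of $\Phi_k$, for $k\in I$. We require
$$\|y^k[x_i]-\Phi_i(y^i)\|\le\eta\tag{2}$$
whenever $i<k$ belong to $I$ and lie on the same side of $j$. Put $\ell_k=1$ for $k\notin I$. For $k\in I$, put
$$\ell_k=\eta^{-2}\|x_k-\Phi_k(y^k)\|^2+\frac{20}J\sum_{i=1}^J\min\{1,\eta^{-2}\|v_i-y^k[v_i]\|^2\}.$$
Define
$$G_j(v,x)=\inf_{j\text{-records}}\ \sum_{k\ne j}\omega_{jk}\ell_k,\qquad\omega_{jk}=e^{-((j-k)\bmod J)/J}.$$
Then $0\le G_j\le J$, and $G_j$ does not depend on $x_j$. The cost of each record is $C$-semiconcave and is $(40/\eta)$-Lipschitz in each $v_i$. Hence $G_j$ has both properties.

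Deleting from $I$ an index with $\ell_k>1$ lowers the cost and preserves (2). We may therefore restrict the infimum to records with all $\ell_k\le1$.

Reading indices cyclically, we claim that
$$G_j-1\le e^{1/J}G_{j+1}\le G_j+\min\{1,\eta^{-2}\|R_j\|^2\}.\tag{3}$$
For $k\ne j+1$ we have $e^{1/J}\omega_{j+1,k}=\omega_{jk}$, where $\omega_{jj}=1$. Two indices outside $\{j,j+1\}$ lie on the same side of $j$ exactly when they lie on the same side of $j+1$. Deleting $j$ from a $(j+1)$-record therefore gives a $j$-record, which proves the left inequality.

For the right inequality, take a $j$-record with all $\ell_k\le1$ and delete $j+1$. We can leave $j$ out, at cost $1$. Alternatively, we can insert it with $y^j=x_{<j}$, at cost $\eta^{-2}\|R_j\|^2$. The index $j$ is the largest on its side of $j+1$, so the new constraints (2) follow from $\ell_i\le1$.

**The repair term.** Define
$$\hat E_j=\min_y\big\{\|x_j-\Phi_j(y)\|^2+16\Lambda^2\|y-x_{<j}\|^2\big\},\qquad E_j=2\eta^{-2}\min\{\hat E_j,100\}.$$
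The function $E_j$ is $C$-semiconcave and takes values in $[0,b_0-1]$. By (S2), it is $C$-Lipschitz. Since $\Phi_j$ is $\Lambda$-Lipschitz, $\frac12\|R_j\|^2\le\hat E_j\le\|R_j\|^2$. Thus (3) gives
$$e^{1/J}G_{j+1}\le G_j+E_j\le e^{1/J}G_{j+1}+b_0.\tag{4}$$

Replace $x_j$ by $x_j+tR_j$, where $t>0$, and let $y$ be a minimizer at the new point. The vector $\xi=\Phi_j(y)-\Phi_j(x_{<j})$ has norm at most $(1+t)\|R_j\|/4$. Using the same $y$ at the old point gives
$$\hat E_j(x_j+tR_j)-\hat E_j(x_j)\ge\|(1+t)R_j-\xi\|^2-\|R_j-\xi\|^2\ge t\|R_j\|^2\ge t\hat E_j(x_j).\tag{5}$$

**The clock.** Fix two smooth monotone functions on $[0,1]$. The function $a$ equals $0$ on $[0,\frac18]$ and $1$ on $[\frac38,1]$. The function $b$ equals $b_0$ on $[0,\frac58]$ and $0$ on $[\frac78,1]$. For $z\equiv j+t\pmod J$ with $t\in[0,1]$, set
$$S=e^{-t/J}\min\{G_j+a(t)E_j,\ e^{1/J}G_{j+1}+b(t)\}.$$
By (4), the first expression attains the minimum for $t\le5/8$, and the second for $t\ge7/8$. In particular, $S=e^{-(z-j)/J}G_j$ for $|z-j|\le1/8$. The definitions therefore agree across integer values of the clock.

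**Proof of (a).** We have $S\le J+b_0\le2J$. The first two derivatives of $e^{-t/J}$ are bounded by $1/J$ and $1/J^2$, while $G_j\le J$ and $E_j\le b_0$. By (S3), both expressions, multiplied by $e^{-t/J}$, are $C$-semiconcave. The same holds for the formula near integer $z$. Locality gives semiconcavity of $S$. The Lipschitz bounds follow from (S2) and the bounds for $G_j$ and $E_j$.

**Proof of (b).** Take $t\in(0,1]$. If $t>1/2$, slightly decreasing $z$ does not decrease the minimum in the definition of $S$. Hence $D_{-z}S\ge S/J>\eta$.

Now let $t\le1/2$, so that locally $S=e^{-t/J}(G_j+aE_j)$. If $R_j\ne0$, let $e$ be the direction $R_j/\|R_j\|$ in block $j$. Then $D_eS\ge0$ by (5), and $\langle\nabla\Gamma,e\rangle\ge0$ because $\|\Phi_j\|\le2$.

If $\|R_j\|\ge10$, then $\|x_j\|\ge8$ and
$$\langle\nabla\Gamma,e\rangle\ge\frac{(\|x_j\|-2)^2}{\|x_j\|+2}\ge1\ge\psi/4.$$

Suppose instead that $\|R_j\|<10$, and put $Y=e^{-t/J}a(t)E_j$. Since $a'$ vanishes wherever $a$ does, compactness gives $a'\le\eta/(2b_0)+C'a$ for a constant $C'$. Therefore
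$$D_{-z}S=S/J-e^{-t/J}a'E_j\ge\eta/2-C'Y.$$
If $Y\le\eta/(4C')$, the direction $-z$ works. Otherwise $R_j\ne0$. As $\hat E_j<100$, (5) gives $D_eS\ge Y/10\ge\eta/(40C')$, so $e$ works.

**Proof of (c).** By (3), $S\ge e^{-1/J}(G_j-1)$. Thus $S\le2\eta J$ implies $G_j<3\eta J$. Choose a record of cost below $3\eta J$ with all $\ell_k\le1$. All weights are at least $1/e$, so the record contains at least $4J/5$ indices.

Keep exactly $2J/5$ of them, all on one side of $j$, and use this set $I$ as the color. The points that admit such vectors $(y^k)_{k\in I}$ form a projection of a closed set, hence a $\sigma$-compact set. Assigning to each point its first admissible $I$ gives a Borel coloring.

Write $I=\{k_1<\dots<k_{2\iota}\}$, where $\iota=J/5$. Fix vectors $y^k$ for each point of the sequence, and put $\chi_k=\Phi_k(y^k)$. For any two of these points and $i<k$ in $I$, (2) and $\Pi\chi_i=\chi_i$ give
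$$\|\Pi y^k-\Pi y'^k\|\le\eta\ \Longrightarrow\ \|\chi_i-\chi_i'\|\le3\eta.\tag{6}$$

Consider two consecutive points. For $k\in I$ we have $\|x_k-\chi_k\|\le\eta$, so $\Pi x_k=x_k$. The states are near and $\iota>J/10$, so some $k\in I$ above $k_\iota$ has $\|\chi_k-\chi_k'\|\le5\eta$. By (1) and (6), their values of $\chi_{k_\iota}$ are within $1$.

Suppose that points at most $K^h$ steps apart have values of $\chi_{k_{\iota-h}}$ within $1$. By (1) and the triangle inequality, points at most $K^{h+1}$ steps apart have values of $\Pi y^{k_{\iota-h}}$ within $\eta$. If $h<\iota-1$, (6) gives the hypothesis for $h+1$.

At $h=\iota-1$, we conclude that the two endpoints have values of $\Pi y^{k_1}$ within $\eta$. At each endpoint, $\ell_{k_1}\le1$ implies $\|v_i-y^{k_1}[v_i]\|\le\eta$ for all but at most $J/20$ indices. The two inputs are therefore near. ∎

### D.3. Proof of Proposition 1

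**Stacking.** Take states $x^0,\dots,x^L$ with $\dim x_k^l=qA^{lJ+k}$, and clocks $z_1,\dots,z_L$. Let $S_l=S(x^{l-1},z_l,x^l)$ be the function of Lemma 5 in the appropriate dimensions. For a constant $\lambda\in(0,1)$ chosen below, use the Euclidean coordinates
$$w=\big(x^0,\ \lambda(z_1,x^1),\ \dots,\ \lambda^L(z_L,x^L)\big).$$
There are at most $3qA^{(L+1)J}$ of them. With $\varphi(t)=(t-\eta J)_+^2/J$, define
$$H(w)=\sum_{l=1}^L\lambda^{2l}\big(\varphi(S_l)+\Gamma(x^l)\big).$$

On $[0,2J]$, the derivative $\varphi'$ lies in $[0,4]$ and is $(2/J)$-Lipschitz. Together with Lemma 5(a), this makes $\varphi\circ S$ a $C$-semiconcave function. The $l$-th term of $H$ is then $C$-semiconcave in the coordinates of $w$ at levels $l-1$ and $l$. Each level occurs in at most two terms, so $H$ is $C$-semiconcave, uniformly in $J$ and $L$.

**A slope bound.** Let $p=(p_0,\dots,p_L)$ be a supergradient of $H$, and let $\tilde p=(p_1,\dots,p_L)$. Put $a_l=\lambda^l\varphi'(S_l)$ and $a_{L+1}=0$.

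When $a_l>0$, apply (S1) in the direction given by Lemma 5(b) with $\psi=\varphi'(S_l)$. This direction changes at most one input block of $S_{l+1}$, so
$$\lambda^l\|p_l\|\ge c\lambda^{2l}\varphi'(S_l)-C\lambda^{2l+2}\varphi'(S_{l+1}),$$
where the last term is absent for $l=L$. In all cases, then, $a_l\le C\|p_l\|+C\lambda a_{l+1}$. Fix $\lambda$ with $C\lambda\le1/2$. It follows that $\sum_la_l^2\le C\|\tilde p\|^2$.

Applying (S1) in the direction of $\nabla\Gamma(x^l)$ gives
$$\lambda^l\|\nabla\Gamma(x^l)\|\le\|p_l\|+C\sqrt J\,(a_l+a_{l+1}).$$
Since $\varphi=J\varphi'^2/4$ and $\Gamma=\frac12\|\nabla\Gamma\|^2$, we obtain
$$H(w)\le CJ\|\tilde p\|^2.\tag{7}$$

**Smoothing.** Let $\tilde H\ge H$ be given by Lemma 2. Pad $u\in\mathbb R^q$ with zeros to fit each block, and put
$$F_u(w)=\tilde H(w)+\sum_{k=1}^J\|x^0_k-u\|^2.$$
Let $p=\nabla\tilde H(w)$. By Lemma 2, (7) and (S2), both $\tilde H(w)$ and $\|p\|^2$ are at most $CJ\|\tilde p\|^2$. The quadratic term involves only level $0$. Hence
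$$\|\tilde p\|\le\|\nabla F_u\|,\qquad2\Big(\sum_k\|x_k^0-u\|^2\Big)^{1/2}\le\|\nabla F_u\|+\|p\|.$$
So there is a constant $C_1\ge2$, depending only on $K$, such that $\nabla F_u$ is $C_1$-Lipschitz and $F_u\le C_1J\|\nabla F_u\|^2$.

Gradient descent on $F_u$ with step $1/C_1$ has geometrically decaying values and step lengths, so it converges to a zero of $F_u$. Let $w^\circ$ be a zero of $F_0$. Then $F_u(w^\circ)=J\|u\|^2$. Define
$$f_u(\theta)=\frac{s^2}{2J}\,F_u\Big(w^\circ+\frac{\sqrt{2J/C_1}}s\,\theta\Big).$$
Properties 1 and 2 follow by substitution, provided that $Q\ge2C_1^2J$. If $d$ exceeds the dimension of $w$, let $f_u$ ignore the extra coordinates.

**Property 3.** Put $r_0=s\lambda^L\eta/10$. If $f_u(\theta)\le r_0^2$, then $F_u(w)\le\eta^2J\lambda^{2L}/50$. This has two consequences: $S_l\le2\eta J$ at every level, and $\|x_k^0-u\|\le\eta$ for all but at most $J/50$ indices.

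Color each point at which all $S_l\le2\eta J$ by its $L$ module colors. Give the remaining points one additional color.

If two models are within $4r_0$, then $\|x^L-x'^L\|\le0.4\eta\sqrt J$, so their last states are near. Downward induction with Lemma 5(c) shows that points at most $K^{(L-l)J/5}$ steps apart have near states at level $l$.

If $N\le K^{LJ/5}$, the endpoints therefore have near states at level $0$. Some index $k$ avoids all three exceptional sets. Its two blocks lie in the ball of radius $3$, and they give $\|u_0-u_{N'}\|\le5\eta=1/20$.

**Parameters.** Choose $K$ so large that $A\le K^{\gamma/7}$, and put $k_0=\log_KN$. For $Q\ge2C_1^2J_0$, let $J$ be the largest multiple of $5$ not exceeding $\min\{Q/(2C_1^2),\,k_0+J_0\}$. Let $L=\lceil5k_0/J\rceil$. Then $K^{LJ/5}\ge N$, and
$$(L+1)J\le7k_0+2J_0,\qquad L\le11+20C_1^2k_0/Q.$$
The first inequality bounds the dimension by $CqN^\gamma$ and the number of colors by $CN^\gamma$. The second gives $r_0\ge C^{-1}sN^{-C/Q}$. ∎

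## E. Proof of Theorem 2

Constants may now depend on $\gamma$. Let $h\in[\delta,1/2]$, to be chosen below. Set
$$s=\delta/h,\qquad n'=\min\{n,\lceil200m/h\rceil\},\qquad g=\lceil n'/m\rceil,\qquad\tau=\tfrac1{200}\min\{1,hn/m\}.$$
Then $g/\tau\le C/h$ and $hn/m=\zeta/s$. Put $k=\lceil g/\tau^2\rceil$. Choose an integer $N=\Theta(h^{-2})$ with $N\ge k(g+1)$, and let $q=\lceil C'N\ln N\rceil$ for a large constant $C'$. Proposition 1 applies whenever $d\ge Ch^{-2-3\gamma}$. Let $M\le CN^\gamma$ be its number of colors.

**A random federation.** Draw $P,\xi_1,\dots,\xi_g$ independently from $N(0,I_q/q)$, and put $U_i=P+\tau\xi_i$. Split the first $n'$ clients into $g$ groups of size at most $m$. Give the clients in group $i$ the loss $f_{(n/n')U_i}$. Give any remaining clients the loss $f_0$.

Call the draw *typical* if $P$ and all $\xi_i$ have norm at most $1.1$. This has probability at least $1-(g+1)e^{-q/200}\ge1/2$. Let $\bar u_{\mathcal B}$ be the mean parameter of the clients in $\mathcal B$. For a typical draw there are two cases.

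- If $n'=n$, the parameters differ by at most $2.2\tau\le\zeta/s$. Each $\bar u_{\mathcal B}$ is a convex combination of the $U_i$.
- If $n'<n$, every parameter has norm at most $1.2n/n'\le\zeta/(2s)$. Also $n'\ge400m$, so each $\bar u_{\mathcal B}$ is such a convex combination multiplied by a factor within $1/399$ of $1$.

In both cases, $\|\bar u_{\mathcal B}-P\|\le0.01$ for every benign set. By Proposition 1, Assumptions 1–3 hold.

**Fixing the seed.** Suppose that a protocol certifies $r\le r_0$ with confidence $1/2$. By Fubini's theorem, there is a seed for which the typical draws $(P,U)$ with a valid certificate have probability at least $1/4$. Fix this seed. Some subset $\Omega$ of these draws has probability at least $1/(4M)$ and a single color of $\theta^*_{[n]}(U)$.

Let two draws in $\Omega$ differ only in $U_i$, and let $\mathcal B$ be the complement of group $i$. The reference $\theta^*_{\mathcal B}$ is the same for both. Consider, for each draw, the run in which every client follows the protocol. This run is admissible both with benign set $[n]$ and with benign set $\mathcal B$. Its output is therefore within $r$ of both references. Consequently,
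$$\|\theta^*_{[n]}(U)-\theta^*_{[n]}(U')\|\le4r.\tag{8}$$

**A random walk.** A *sweep* resamples $U_1,\dots,U_g$ and then $P$, each from its conditional law given the other variables. Start from the law of $(P,U)$ and perform $k$ sweeps, which take at most $N$ steps. By Lemma 1, the walk stays in $\Omega$ with probability at least $(4M)^{-N-1}$.

Resampling $P$ does not change any loss. If the walk stays in $\Omega$, then (8) and property 3 show that the first and last values of $\bar u_{[n]}$ are within $1/20$. The first and last values of $P$ are then within $1/10$.

On the other hand, $\mathbb E[P\mid U]=\frac1{g+\tau^2}\sum_iU_i$. The values of $P$ after successive sweeps thus form a stationary Gaussian autoregression with coefficient $\vartheta=g/(g+\tau^2)$. Since $\vartheta^k\le1/2$, the total displacement of $P$ is Gaussian with covariance $2(1-\vartheta^k)I_q/q\succeq I_q/q$. Its norm is at most $1/10$ with probability at most $e^{-q}$.

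Hence $(4M)^{-N-1}\le e^{-q}$, which is false for large $C'$. We conclude that
$$r^*\ge r_0\ge c\,\delta\,h^{-1+C/Q}.$$

Finally, take $h=\max\{\delta,(C/d)^{1/(2+3\gamma)}\}$, which is at most $1/2$ for large $d$. For large $Q$ we have $(1-C/Q)/(2+3\gamma)\ge1/2-\gamma$. This gives the stated bound. ∎

## F. Proof of Theorem 3

**Upper bounds.** The proof of Theorem 1(b) uses only the aggregation error, so it gives the second bound.

For the first, apply $\mathcal R_t$ to the oracle's answer in each of $T=\lceil2Q\ln(1/\delta)\rceil$ rounds. The reference does the same with exact gradients. Apply Lemma 3 to the ball of radius $\delta$ around the exact gradient, for which $a=\delta/\sigma$ and $W\le\delta\sqrt d/\sigma$.

With $\sigma=12T\delta\sqrt d$, all oracle behaviors produce the reference trajectory with probability at least $3/4$. As in Appendix C, its excess loss is at most $4\delta^2+2Q\sigma^2d$ with probability at least $3/4$. This proves the first bound.

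**Lower bound.** Let $h\in[\delta,1/2]$, and set
$$s=\delta/h,\qquad N=\lceil h^{-2}\rceil,\qquad q=\lceil C'h^{-1}\ln N\rceil.$$
Proposition 1 applies whenever $d\ge Ch^{-1-3\gamma}$, with $M\le CN^\gamma$ colors. Let $\mathbb B$ be the open unit ball of $\mathbb R^q$, and normalize its volume to one.

Suppose that radius $r\le r_0$ is certified with confidence $1/2$. By Fubini's theorem, there are a seed and a set $\Omega\subseteq\mathbb B$ of volume at least $1/(2M)$ such that the certificate holds for every $f_u$ with $u\in\Omega$, and all the corresponding references have one color.

Join two points of $\Omega$ when their distance is at most $2h$. For joined points $u,u'$, the oracle $\nabla f_{(u+u')/2}$ is admissible for both losses, so their references are within $2r$. By property 3, a path with at most $N$ edges has endpoints within $1/20$.

We now remove clusters from $\Omega$ one at a time. Pick a remaining point. Let $\Omega_t$ be the set reachable from it in at most $t$ steps through remaining points, and put $V_t=\mathrm{vol}(\Omega_t+\frac h{10}\mathbb B)$. For $t\le N$,
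$$(h/10)^q\le V_t\le10^{-q}.$$
Thus some $t<N$ satisfies $V_{t+1}\le h^{-q/N}V_t$. For this $t$, Brunn–Minkowski gives
$$\mathrm{vol}(\Omega_t+h\mathbb B)\ge\big(V_t^{1/q}+0.9h\big)^q\ge(1+9h)^qV_t.$$
Delete $\Omega_{t+1}$ and repeat.

All points that remain are more than $2h$ from $\Omega_t$. The sets $\Omega_t+h\mathbb B$ from different iterations are therefore disjoint subsets of $(1+h)\mathbb B$, and the process terminates. Summing over iterations,
$$\frac1{2M}\le\mathrm{vol}(\Omega)\le\sum V_{t+1}\le h^{-q/N}\Big(\frac{1+h}{1+9h}\Big)^q\le e^{-hq}.$$
The last step uses $h^{-1/N}\le e^{0.4h}$ and $(1+h)/(1+9h)\le e^{-1.4h}$. For large $C'$, this is a contradiction.

Hence $r^*_\kappa\ge c\,\delta h^{-1+C/Q}$. Take $h=\max\{\delta,(C/d)^{1/(1+3\gamma)}\}$. For large $Q$ and $d$, this gives
$$r^*_\kappa\ge c\min\{\delta d^{1-4\gamma},\ \delta^{C/Q}\}.$$
Replacing $\gamma$ by $\gamma/4$ completes the proof. ∎
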